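# Counting the Menu: Sharp Bounds for Optimal Learning under Screening with a Finite Prior

Claude

*Autonomous unpublished manuscript*

## Abstract

How many isolated products can a monopolist's menu contain when buyers' information is designed in their favor? For a prior with $N$ valuations, Kyriazis (2026) obtains the upper bound $2N-3$ under a curvature condition on cost. We show that this bound cannot be lowered. For every $N\ge2$ and every welfare weight strictly favoring consumers, we construct a cost function and an open set of priors on a fixed support at which every optimal policy induces exactly $2N-3$ isolated products below a continuous range. The cost function depends on $N$ and the weight. It has convex marginal cost and can be arbitrarily close to quadratic in the $C^2$ norm. Over all costs satisfying the curvature condition, we also find the exact trade-off between posterior atoms and continuous ranges. An optimum with $r$ separating regions has at most $2N-2-r$ trading atoms below the top, and we determine every arrangement of atoms and regions that attains this number.

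## 1 Introduction

A seller's product line depends on what its customers know about themselves. Take a comparison site that helps firms estimate how much computing capacity they need. If many firms receive the same estimate, the provider offers them a standard plan. If estimates are finely graded, it offers a sliding scale. Which combinations of plans and scales can arise when the site acts for the buyers?

Kyriazis (2026) studies this setting. A designer chooses buyers' information to maximize consumer surplus plus $\beta$ times profit, with $0\le\beta<1$. A monopolist then screens buyers on their posterior means. Under a curvature condition on cost, that paper shows that an optimum for a prior with $N$ valuations has at most $2N-3$ trading atoms below the top and at most $N-1$ separating regions.

The first bound looks generous. The paper's examples with three valuations have at most two such atoms, and a construction in its Appendix H.6 yields $N-1$. If the designer can also segment the market, every atom reveals a valuation, so there are at most $N-1$ below the top.

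We show that a single market can nevertheless require all $2N-3$ atoms, each buying its own isolated product. At least $2N-4$ of these groups remain uncertain about their valuation. The conclusion holds at every optimum and survives small changes in the prior probabilities. The cost function is built for the given $N$ and $\beta$, but its second derivative can be kept arbitrarily close to one.

The two bounds can be improved when taken together. Each additional separating region removes room for one atom. More precisely, a region preceded by $n$ atoms uses at least $\lfloor n/2\rfloor+1$ of the $N-1$ intervals between adjacent valuations. For every division of these intervals among the regions, we construct a cost and a prior that attain all the resulting limits at once.

The difficulty is that the designer's objective is not concave, so first-order conditions do not certify an example. The upper bound from joint learning and segmentation does not certify one either, since it can be attained only when all atoms reveal valuations. We instead choose a cost for which a large family of posterior distributions nearly ties. The family is indexed by closed sets of posterior values, and a small change in cost breaks the tie according to a convex criterion of our choice. The question then becomes one of choosing a closed set subject to area constraints, which we solve directly.

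### 1.1 Related literature

The seller's problem is that of Mussa and Rosen (1978). Roesler and Szentes (2017) and Condorelli and Szentes (2020) show how buyers benefit from unit-elastic demand under posted pricing. Our family of distributions rounds part of such a demand curve down to a prescribed support, as in the extremal markets of Bergemann, Brooks, and Morris (2015). Bergemann, Heumann, and Morris (2026) let the seller choose information and obtain finite menus.

The closest work is Kyriazis (2026), whose structure theorem we use throughout. Our upper bound extends an ordering argument from that paper to atoms whose following gap crosses a valuation. Our decomposition of the objective adapts the bound in its Appendix H.5, which is related to the analysis of segmentation in Bergemann, Heumann, and Wang (2026). We use the slack in that bound to locate optima that do not attain it.

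Dworczak and Martini (2019) and Kleiner, Moldovanu, and Strack (2021) study linear objectives over mean-preserving contractions. Our limiting objective is also linear, but the seller's response confines the designer to a nonconvex subset of the contractions. This restriction produces the additional atoms.

## 2 Model

We use the model of Kyriazis (2026). A buyer with valuation $v$ obtains $vx-t$ from quality $x\in[0,\bar x]$ at price $t$, and the seller earns $t-c(x)$. The prior $H$ has support $0\le v_1<\dots<v_N=1$, with $N\ge2$. We call the $v_i$ *primitive values*. The designer chooses the distribution $G$ of posterior means, and the seller then offers a profit-maximizing menu. Fix the profit weight $\beta\in[0,1)$.

**Assumption 1 (Cost and curvature).** The cost is $C^1$ on $[0,\bar x]$, with $c(0)=c'(0)=0$ and $c'(\bar x)>1$. On $(0,\bar x]$ it is $C^3$ with $c''>0$. The function $q=(c')^{-1}$ satisfies
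$$(2-\beta)q'(z)-(y-z)q''(z)>0\qquad\text{for }0<z<y\le1 .$$

The last inequality holds whenever marginal cost is convex. With $\pi(z)=zq(z)-c(q(z))$, it makes
$$F(y,z)=(y-z)q(z)+\beta\pi(z)$$
strictly concave in $z$ on $(0,y)$. Note that $F_z(y,z)=(y-z)q'(z)-(1-\beta)q(z)$.

### 2.1 Feasible learning and screening

Write $D_G(t)=G([t,1])$ for demand and $C_G(t)=\int_t^1D_G(s)\,ds$. A distribution on $[v_1,1]$ is feasible if and only if
$$C_G(v_1)=C_H(v_1),\qquad C_G(v_i)\le C_H(v_i)\quad(1<i<N). \tag{1}$$
A mean-preserving change confined to one interval $[v_i,v_{i+1}]$ leaves all these quantities unchanged.

Let $Q$ be the right-continuous quantile of $G$, and let $R$ be the least concave majorant of the revenue curve $(1-u)Q(u)$. A rank $u$ is a *contact* if the two curves agree there. The ironed virtual value is $\varphi=-R'$. For a uniformly drawn rank $u$, put
$$Y=Q(u),\qquad Z=\max\{\varphi(u),0\}.$$
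Then $0\le Z\le Y$ almost surely. The buyer receives quality $q(Z)$ and *trades* if $Z>0$. Consumer surplus plus $\beta$ times profit equals
$$J(G)=\mathbb E\,F(Y,Z).$$
An *optimum* maximizes $J$ subject to (1), and $W_H$ denotes its value.

### 2.2 The known structure of optimal learning

We rely on three results from Kyriazis (2026). The locations in parentheses refer to that paper.

**Fact 1 (Section 2.2, Theorem 5, and Appendix G).** Under Assumption 1, an optimum exists, and every optimum has the following properties.

- **(a)** Excluded buyers occupy a lower interval of ranks. Each maximal linear interval of $R$ with positive quality consists of the ranks of one posterior atom. There are finitely many such atoms, they receive distinct qualities, and each one below $1$ is followed by a gap in the support.
- **(b)** The other trading ranks form finitely many intervals, the *separating regions*. On these, every rank is a contact, $Q$ is continuous, and $Q$ and $\varphi$ strictly increase. The last region ends at an atom at $1$, and $\varphi\to1$ there.
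- **(c)** Each $[v_i,v_{i+1}]$ contains at most one trading atom together with its whole following gap. Each $(v_i,v_{i+1})$ meets at most one separating region.
- **(d)** On the part of a separating region with values in $(v_i,v_{i+1})$, the functions $Q$ and $\varphi$ are $C^1$, with $Q>\varphi>0$ and $\varphi'>0$. For some constant $\theta$, the function $A=-F_z(Q,\varphi)$ satisfies $A'(u)=[q(\varphi(u))-\theta]/(1-u)$.

**Fact 2 (Appendices A.1 and B.2.2).** If $\alpha<\gamma<1$ are contacts, replacing $Q$ by $Q(\alpha)$ on $[\alpha,\gamma)$ replaces $R$ by its chord there and leaves it unchanged elsewhere. If $[\alpha,\gamma]$ is a maximal linear interval of $R$, its endpoints are contacts. Replacing $Q$ on its interior by any nondecreasing function between $Q(\alpha)$ and $R(u)/(1-u)$ leaves $R$ unchanged.

**Fact 3 (Appendix F.1.3).** For fixed cost and weight, $W_H$ is weakly continuous in $H$.

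## 3 The Shape of Optimal Learning

### 3.1 Atoms and separating regions

Call a trading atom below $1$ a *lower atom*. An optimum has *shape* $(n_1,\dots,n_r)$ if, in increasing order of rank, its trading buyers form $n_1$ lower atoms, a separating region, $n_2$ lower atoms, a second region, and so on, ending with the $r$th region and the atom at $1$.

**Theorem 1 (Sharp bounds on the shape).** *Fix $N\ge2$ and $0\le\beta<1$.*

*(i) Under Assumption 1, the shape of every optimum for a prior with $N$ valuations satisfies*
$$\sum_{m=1}^r\Big(\Big\lfloor \frac{n_m}{2}\Big\rfloor+1\Big)\le N-1 .$$
*In particular, there are at most $2N-2-r$ lower atoms.*

*(ii) Let $k_1,\dots,k_r$ be positive integers with sum $N-1$, and let $0<\varepsilon<1/2$. There exist a $C^3$ cost on $[0,2]$ satisfying Assumption 1, with $c'''\ge0$ and $1-\varepsilon\le c''\le1$, valuations $0<v_1<\dots<v_N=1$, and a nonempty open set of priors on these valuations, such that every optimum has shape*
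$$(2k_1-1,\dots,2k_r-1).$$
*At most $r$ of its lower atoms lie at primitive values.*

By part (i), a shape with $2N-2-r$ lower atoms must have the form in part (ii). The theorem therefore lists all such shapes. Taking $r=N-1$ shows that the bound of $N-1$ separating regions is attained for every $N$. Taking $r=1$ gives the largest number of products that are isolated in the set of qualities sold.

**Corollary 1 (The number of isolated products).** *For the costs and priors in Theorem 1(ii) with $r=1$, the positive qualities sold at every optimum consist of exactly $2N-3$ isolated products and one interval ending at $q(1)$. Buyers of at least $2N-4$ of the isolated products do not learn their valuation.*

Part (i) follows from an exchange of mean. If an atom lay above separation in the same primitive interval, the designer could slightly raise posterior values at the atom and lower them among separating buyers, who receive less quality. An interval can therefore hold two atoms, or one atom and separation, but no more. The next two subsections explain how all intervals can be filled at once.

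### 3.2 Two atoms in one primitive interval

Fix $z_0\in[1/(2-\beta),1)$. Appendix C.1 constructs a number $B\in(z_0,1)$ and a continuous increasing function $z$ on $[B,1]$, with $z(B)=z_0$ and $z(1)=1$. It gives the virtual values along a separating region for quadratic cost. For $a\in(z_0,B)$, set $z=z_0$ on the *window* $[a,B]$, and define
$$\bar D(t)=\exp\Big(-\int_a^t\frac{ds}{s-z(s)}\Big),\qquad a\le t\le1 .$$
On the window, $\bar D(t)=(a-z_0)/(t-z_0)$. A seller with unit cost $z_0$ is indifferent among all these prices.

A *rounding set* is a closed set $S\subseteq[a,B]$ containing $a$ and $B$. Start from the distribution with demand $\bar D$ and round each value in the window down to $S$. The resulting distribution $G_S$ has demand
$$\bar D(\lceil t\rceil_S)\quad\text{on the window, where}\quad\lceil t\rceil_S=\min\big(S\cap[t,B]\big).$$
It has an atom at the lower end of each gap of $S$. Write $C_S=C_{G_S}$, and let $\mu_S$ be the law of $(Y,z(Y))$ when $Y\sim G_S$.

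When the constraints (1) bind, they fix the area under demand on each primitive interval. For an example, measure values from $z_0$ and choose units so that the window is $[7,36]$ and demand is $1/\lceil t\rceil_S$. Let $7$ and $16$ be primitive values. The set $\{7,8,32,36\}$ has area $3/8$ on $[7,16]$ and $11/18$ on $[16,36]$. Take any set with these areas, and let $X=\lceil16\rceil_S$. Then
$$\frac9X\le\frac38,\qquad \frac{X-16}{X}+\frac{36-X}{36}\le\frac{11}{18}.$$
The first inequality gives $X\ge24$, with equality if $7$ is the only support point below $16$. The second gives $X\le18$ or $X\ge32$. Thus the upper interval rules out the only way to fill the lower interval with a single atom.

This obstruction can be repeated in every interval. Given a finite set $\mathcal V$ and a target $S^*$, call $S$ *admissible* if $C_S\le C_{S^*}$ on $\mathcal V$.

**Proposition 1 (Selecting a support).** *Let $k_1,\dots,k_r$ and $\varepsilon$ be as in Theorem 1(ii). There exist $a\in(z_0,B)$ with $(a-z_0)/(B-z_0)>1-\varepsilon$, a set $\mathcal V\subset[a,B)$ of $N-1$ points containing $a$, and a rounding set $S^*$ with the following properties.*

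*(a) The gaps of $S^*$ form $r$ blocks, the $m$th consisting of $2k_m-1$ consecutive gaps. The first block starts at $a$ and the last ends at $B$. Successive blocks are joined by nondegenerate intervals of $S^*$. These intervals and $[B,1]$ lie in distinct intervals of the grid $\mathcal V\cup\{1\}$. Only the first atom of each block belongs to $\mathcal V$.*

*(b) For every open neighborhood $U$ of $S^*$ in the Hausdorff metric, there is a continuous $w>0$ on $[a,B]$ such that every admissible $S$ with $\int_a^B wC_S\ge\int_a^B wC_{S^*}$ belongs to $U$.*

### 3.3 From supports to costs

We next make the designer's problem approximate the choice of a rounding set. Take a function $q$ with a concave kink at $z_0$, and smooth the kink over a range of order $\delta$. The smoothing can be chosen so that, at a fixed mean,
$$J(G)=\text{constant}+\delta\int_a^B wC_G-L(G)+o(\delta).$$
Here $L\ge0$ is a loss that can tend to zero only as $G$ approaches the family $\{G_S\}$. The loss confines optima to a neighborhood of this family, and the term of order $\delta$ selects within it.

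**Proposition 2 (Implementing the selection).** *Take $a,\mathcal V,S^*$ from Proposition 1 and any continuous $w>0$ on $[a,B]$. For all small $\delta>0$, there exist a cost $c_\delta$ meeting the conditions in Theorem 1(ii) and a nonempty open set $\mathcal N_\delta$ of priors with support $\mathcal V\cup\{1\}$, with the following property. Let $\delta\to0$ along a sequence, and choose optima for $c_\delta$ and priors in $\mathcal N_\delta$. Every weak limit point of their laws of $(Y,Z)$ equals $\mu_S$ for an admissible $S$ with $\int_a^B wC_S\ge\int_a^B wC_{S^*}$.*

The two propositions place all optima near the target. Each target atom then forces a nearby atom in the optimum. Since the target exhausts the bound in Theorem 1(i), no further atoms or regions can appear. Appendix D gives this last step.

## 4 Conclusion

Under the curvature condition and for weights strictly favoring consumers, optimal learning can require almost two isolated products per underlying valuation. The bound $2N-3$ is exact for this class of costs, and each additional separating region lowers the largest number of atoms by one. A market with $n\ge1$ isolated products is therefore consistent with as few as $\lfloor n/2\rfloor+2$ valuations whenever $n$ is odd.

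Our costs vary with $N$, and we do not control their third derivatives. We also give no lower bound on the surplus that the additional products create. For exactly quadratic cost and $\beta=0$, the largest number of lower atoms lies between $N-1$ and $2N-3$, and we leave its value open.

# Appendix

## A The upper bound

**Lemma 1 (Atoms in a primitive interval).** *At an optimum, $[v_i,v_{i+1})$ contains at most two lower atoms. If a separating region meets $(v_i,v_{i+1})$, then $[v_i,v_{i+1})$ contains at most one lower atom, and that atom lies below the region.*

*Proof.* Suppose a lower atom $y\in(v_i,v_{i+1})$, with virtual value $\zeta$, lies above separating values in $(v_i,y)$. By Fact 1(d), we can choose an arbitrarily short interval of ranks $[\alpha,\gamma]$ inside this separating part with $\varphi(\gamma)<Q(\alpha)$ and $\varphi(\gamma)<\zeta$.

Pool these ranks at $b=Q(\alpha)$. The mean falls by $\Delta=\int_\alpha^\gamma(Q-b)>0$. By Fact 2, the virtual values on these ranks are replaced by their average $\bar\varphi$. Concavity of $F(b,\cdot)$ gives
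$$(\gamma-\alpha)F(b,\bar\varphi)\ge\int_\alpha^\gamma F(b,\varphi)\ge\int_\alpha^\gamma F(Q,\varphi)-q(\varphi(\gamma))\Delta .$$

On the ranks of the atom, $R(u)/(1-u)$ increases strictly from $y$ to the upper end of the following gap. Replace $y$ there by $\min\{R(u)/(1-u),y'\}$. The mean added is continuous in $y'$, zero at $y'=y$, and positive for $y'>y$. If $[\alpha,\gamma]$ is short enough, some $y'<v_{i+1}$ restores exactly $\Delta$. By Fact 2, this leaves $R$ unchanged and raises $J$ by $q(\zeta)\Delta$.

The combined change preserves the mean and stays within $[v_i,v_{i+1}]$, so it is feasible. It strictly raises $J$, a contradiction.

Every lower atom in $[v_i,v_{i+1})$ other than the highest has its following gap inside $[v_i,v_{i+1}]$. If separation is present, it lies above all these atoms, so the same holds for the highest one. Fact 1(c) now gives both counts. ∎

**Proof of Theorem 1(i).** Let $i_m$ be the least $i$ such that $(v_i,v_{i+1})$ meets the $m$th region, and put $i_0=0$. By Fact 1(c), $i_1<\dots<i_r\le N-1$. By Lemma 1, the $n_m$ atoms preceding region $m$ lie in the intervals $[v_i,v_{i+1})$ with $i_{m-1}<i\le i_m$. The last of these holds at most one atom and the others at most two. Hence $n_m\le2(i_m-i_{m-1})-1$, or $\lfloor n_m/2\rfloor+1\le i_m-i_{m-1}$. Summing each inequality over $m$ gives the two claims. ∎

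## B Selecting a support

In this appendix we subtract $z_0$ from all values and keep the names $a,B$ for the endpoints of the window. Up to a positive factor and an additive constant, both independent of $S$, the function $C_S$ on the window equals
$$T_S(t)=\int_t^B\frac{ds}{\lceil s\rceil_S}.$$
We call the integral of $1/\lceil s\rceil_S$ over an interval the *area* of $S$ there.

The rounding sets form a compact space under the Hausdorff metric. If $S_\nu\to S$, then $\lceil t\rceil_{S_\nu}\to\lceil t\rceil_S$ except possibly at the countably many lower endpoints of gaps of $S$. Thus $T_S(t)$ and $\mu_S$ are continuous in $S$.

### B.1 One interval

Fix $0<x<v<e$ and put $\alpha=(v-x)/e$. For $X>e$, define
$$g_X(y)=\frac{y-x}{y}+\frac{v-y}{X},\qquad x\le y\le v .$$
This is the area on $[x,v]$ of a set in which $x,y,X$ are consecutive points. The function $g_X$ is concave, and $g_X(x)<\alpha<g_X(v)$. There is therefore a unique $y(X)\in(x,v)$ with $g_X(y(X))=\alpha$, and $g_X>\alpha$ to its right. Since $g_X(y)$ decreases in $X$ for $y<v$, the root $y(X)$ strictly increases.

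**Lemma 2 (Selecting the next two points).** *Let $e<e'<X^*\le b$. Consider rounding sets that contain $x$, have area $\alpha$ on $[x,v]$, have a given value of $T_S(v)$, and satisfy $e'<\lceil v\rceil_S\le b$. There are $t,t'\in(x,v)$, $\rho>0$, and $M$ such that all these sets satisfy*
$$T_S(t)+\rho\,T_S(t')\le M,$$
*with equality if and only if $x,y(X^*),X^*$ are consecutive points of $S$.*

*Proof.* Put $X=\lceil v\rceil_S$ and $p=\max(S\cap[x,v])$. We have $\alpha\ge g_X(p)$, with equality exactly when $S$ has no point in $(x,p)$. Hence $p\le y(X)$, with equality exactly when $x,y(X),X$ are consecutive.

Take $t=y(e')$ and $t'=y(b)$, so that $t<y(X)\le t'$. The area on $[t',v]$ is $(v-t')/X$. We claim that the area on $[t,v]$ is at most
$$\alpha-\frac{t-x}{y(X)}=\frac{y(X)-t}{y(X)}+\frac{v-y(X)}{X},$$
with equality exactly when $p=y(X)$. If $p\ge t$, this holds because the area on $[x,t]$ is at least $(t-x)/p$. If $p<t$, the area on $[t,v]$ is $(v-t)/X$, which is strictly below the right-hand side.

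Write $\xi=1/y(X)>1/v$. Solving $g_X(y(X))=\alpha$ for $1/X$ gives
$$\frac1X=\Gamma(\xi):=\frac{\xi(x\xi+\alpha-1)}{v\xi-1}=\frac xv\,\xi+\text{constant}-\frac{1-x/v-\alpha}{v(v\xi-1)} .$$
Since $\alpha<1-x/v$, the function $\Gamma$ is strictly concave on $(1/v,\infty)$, with $\Gamma'>0$. We have shown that
$$T_S(t)+\rho\,T_S(t')\le(1+\rho)T_S(v)+\alpha-(t-x)\xi+\rho(v-t')\Gamma(\xi).$$
Put $\xi^*=1/y(X^*)$ and $\rho=(t-x)/[(v-t')\Gamma'(\xi^*)]$. The right-hand side is then uniquely maximized at $\xi^*$. Let $M$ be its maximum. ∎

### B.2 The target set

We first build a block with $k$ grid points and upper endpoint $b>0$. Indices are local to the block. For small $\eta>0$, put
$$v_j=b\exp(-\eta\,3^{k-j})\quad(1\le j\le k),\qquad v_{k+1}=b .$$
Then $v_j\le v_jb/v_{j+1}<v_{j+1}$. For $2\le j\le k$, choose $e_j\in(v_jb/v_{j+1},v_{j+1})$ and define
$$\psi_j(X)=1-\frac{v_j}{X}+\frac{v_{j+1}-X}{b}.$$
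If $b\in S$ and $\lceil v_j\rceil_S=X\le v_{j+1}$, the area of $S$ on $[v_j,v_{j+1}]$ is at least $\psi_j(X)$. Moreover,
$$\psi_j(e_j)-\Big(1-\frac{v_j}{v_{j+1}}\Big)=(v_{j+1}-e_j)\Big(\frac1b-\frac{v_j}{e_jv_{j+1}}\Big)>0 .$$

Set $e_{k+1}=b$ and $x_1=v_1$. For $2\le j\le k$, we will choose $x_j\in(e_j,v_{j+1})$. For all $1\le j\le k$, write
$$\alpha_j=1-\frac{v_j}{x_j}+\frac{v_{j+1}-x_j}{e_{j+1}}.$$
As $x_j\uparrow v_{j+1}$, this tends to $1-v_j/v_{j+1}$. We can therefore choose $x_j$ so that $\alpha_j<\psi_j(e_j)$ for $2\le j\le k$. By continuity, there is $e_j'\in(e_j,x_j)$ with $\psi_j>\alpha_j$ on $[e_j,e_j']$. Consequently, for $2\le j\le k$,
$$b\in S\ \text{ and area }\alpha_j\text{ on }[v_j,v_{j+1}]\quad\Longrightarrow\quad\lceil v_j\rceil_S\notin[e_j,e_j']. \tag{2}$$

For $j<k$, let $y_j=y(x_{j+1})$, using Section B.1 with $(x,v,e)=(x_j,v_{j+1},e_{j+1})$. The points of the block are
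$$x_1<y_1<x_2<y_2<\dots<y_{k-1}<x_k<b .$$
They bound $2k-1$ gaps and give area $\alpha_j$ on $[v_j,v_{j+1}]$.

Now place $r$ disjoint blocks $[a_m,b_m]$ in increasing order, the $m$th with $k_m$ grid points and the last with $b_r=B$. Blocks can be arbitrarily short, so we can arrange that $a:=a_1>(1-\varepsilon)B$. Let $\mathcal V$ consist of the grid points $v_1,\dots,v_{k_m}$ of all blocks. Let $S^*$ consist of the points of all blocks and the intervals $[b_m,a_{m+1}]$ for $m<r$.

### B.3 Proof of Proposition 1

Part (a) holds by construction. For part (b), we first show that successive maximization of finitely many criteria selects $S^*$ from the admissible sets.

**The first criterion.** Let
$$f_0(S)=\sum_{v\in\mathcal V}T_S(v)+\sum_{m<r}T_S(b_m).$$
By admissibility, $S^*$ maximizes each term in the first sum. Since $a_{m+1}\in\mathcal V$, we also have
$$T_S(b_m)\le T_S(a_{m+1})+\log(a_{m+1}/b_m)\le T_{S^*}(b_m).$$
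The first inequality is an equality only if $[b_m,a_{m+1}]\subseteq S$. Every maximizer of $f_0$ therefore contains these intervals, and hence every $a_m$ and $b_m$. It also has the same values of $T$ as $S^*$ at all grid points and block endpoints. In particular, it has the areas $\alpha_j$.

**The remaining criteria.** Treat the blocks in turn, moving upward within each. Suppose $S^*$ is among the remaining sets and all of them satisfy $\lceil v_j\rceil_S=x_j$, as they do for $j=1$. Their area on $[x_j,v_{j+1}]$ is then $(v_{j+1}-x_j)/e_{j+1}$.

If $j<k$, this area is at least $(v_{j+1}-x_j)/\lceil v_{j+1}\rceil_S$, so $\lceil v_{j+1}\rceil_S\ge e_{j+1}$. By (2),
$$e_{j+1}'<\lceil v_{j+1}\rceil_S\le b .$$
Apply Lemma 2 with $X^*=x_{j+1}$. The set $S^*$ attains its bound. The maximizers of its criterion are therefore the remaining sets in which $x_j,y_j,x_{j+1}$ are consecutive. This advances the induction.

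If $j=k$, the area on $[x_k,b]$ is $(b-x_k)/b$, which forces $S\cap(x_k,b)=\varnothing$. After the last block, only $S^*$ remains.

**Combining the criteria.** We use a standard compactness argument. List the criteria as $f_0,\dots,f_K$, and subtract constants so that they vanish at $S^*$. Let $\mathcal A_0$ be the compact family of admissible sets, and let $\mathcal A_{i+1}$ consist of the maximizers of $f_i$ on $\mathcal A_i$. Then $h_K=f_K$ is negative on $\mathcal A_K\setminus U$.

Suppose $h_{i+1}<0$ on $\mathcal A_{i+1}\setminus U$. The set $\{S\in\mathcal A_i\setminus U:h_{i+1}(S)\ge0\}$ is compact, and $f_i<0$ on it. Since $f_i\le0$ on $\mathcal A_i$, the function $h_i=\Lambda f_i+h_{i+1}$ is negative on $\mathcal A_i\setminus U$ for large $\Lambda$.

We obtain $h_0(S)=\int(T_S-T_{S^*})\,d\chi$ for a finite positive measure $\chi$, with $h_0$ negative and bounded away from zero on $\mathcal A_0\setminus U$. The functions $T_S$ are uniformly bounded and uniformly Lipschitz. The inequality therefore persists when $\chi$ is replaced by a positive continuous density $w$ sufficiently close to it in the weak topology. ∎

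## C Implementing the selection

We return to the original units and write $\kappa=1/(2-\beta)$.

### C.1 The upper region

The following system is the separating equation of Kyriazis (2026, Proposition 2) for quadratic cost. Solve
$$\dot X_1=X_1-X_2,\qquad \dot X_2=\kappa X_1,\qquad (X_1,X_2)(0)=(1,0).$$
The ratio $\varrho=X_2/X_1$ satisfies $\dot\varrho=\kappa-\varrho(1-\varrho)\ge1/4$. It reaches one at a finite time $\tau$, and both coordinates strictly increase until then. Put
$$B=z_0+\frac{1-z_0}{X_1(\tau)},\qquad y=z_0+(B-z_0)X_1,\qquad z=z_0+(B-z_0)X_2 .$$
This defines $z$ as a continuous, strictly increasing function of $y\in[B,1]$, with $z(B)=z_0$ and $z(1)=1$. On $[B,1)$ it is $C^1$ and satisfies $z(y)<y$. Also,
$$[y-z(y)]z'(y)=\kappa(y-z_0),\qquad \int_B^1\frac{dy}{y-z(y)}=\tau<\infty. \tag{3}$$

### C.2 The cost function

For small $\delta>0$, choose a continuous $\omega:(-\infty,B]\to(0,\kappa]$ that equals $\kappa$ on $(-\infty,a-\delta^2]$ and at $B$, and satisfies
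$$\omega(y)=\delta\,w(y)\,\frac{y-z_0}{B-z_0}\qquad\text{on }[a,B-\delta^2].$$
Set $z_\delta(y)=z_0-\int_y^B\omega$ for $y\le B$, and $z_\delta=z$ on $[B,1]$. Write $d(y)=y-z_\delta(y)$. Since $\int_a^B\omega=O(\delta)$, we have $z_\delta\to z$ uniformly on $[a,1]$. In particular, $0<z_\delta(y)\le y$ there.

Define $q$ by $q(0)=0$, $q'=1$ on $[z_0,\infty)$, and
$$q'(z_\delta(y))=P(y):=\exp\int_{\max\{y,\,a-\delta^2\}}^B\frac{1-\omega(t)/\kappa}{d(t)}\,dt,\qquad y\le B. \tag{4}$$
On $[a-\delta^2,B]$, the integrand is continuous, lies between $0$ and $1/(t-z_0)$, and vanishes at both endpoints. Thus $q$ is $C^2$ and concave, with
$$1\le q'\le\frac{B-z_0}{a-\delta^2-z_0}\le\frac1{1-\varepsilon}$$
for small $\delta$. The cost $c_\delta(x)=\int_0^xq^{-1}(s)\,ds$ is $C^3$, with $c_\delta'''\ge0$, $1-\varepsilon\le c_\delta''\le1$, and $c_\delta'(2)>1$. It satisfies Assumption 1, and
$$F_{zz}(y,\zeta)=(y-\zeta)q''(\zeta)-(2-\beta)q'(\zeta)\le-1\qquad(0\le\zeta\le y\le1). \tag{5}$$

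### C.3 A decomposition of the objective

Define the *screening slack*
$$\sigma(t)=\mathbb E\big[(Z-t)\mathbf 1\{Y\ge t\}\big]=C_G(t)-\mathbb E\big[(Y-Z)\mathbf 1\{Y\ge t\}\big]. \tag{6}$$

**Lemma 3 (Screening slack).** *For every posterior distribution, $\sigma\ge0$. At an optimum, $\sigma(Y)=0$ almost surely on $\{Z>0\}$.*

*Proof.* We may assume $D_G(t)>0$. Put $u=1-D_G(t)$, so that $Q(u)\ge t$. Then
$$\sigma(t)\ge\int_u^1\varphi-(1-u)t=R(u)-(1-u)t\ge0 .$$
At an optimum, suppose $t$ is a trading atom or an interior separating value. By Facts 1 and 2, $\varphi>0$ above $u$, $Q(u)=t$, and $u$ is a contact. Both inequalities are then equalities. ∎

On $[a,1]$, define
$$\lambda(y)=-F_z(y,z_\delta(y)),\qquad \Phi(y)=F(y,z_\delta(y))-\lambda(y)d(y)+\int_a^y\lambda .$$
On the window, $\lambda=(1-\beta)q(z_\delta)-dP$, so (4) gives
$$\lambda'=(1-\beta)P\omega-(1-\omega)P+(1-\omega/\kappa)P=0 .$$
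Its constant value there is $(1-\beta)q(z_0)-(B-z_0)$. This is at least $1-B>0$, since $q(z_0)\ge z_0\ge\kappa$. On $(B,1)$, equation (3) gives
$$\lambda'(y)=(2-\beta)z'(y)-1=\frac{z(y)-z_0}{y-z(y)}>0 ,$$
which is integrable and does not depend on $\delta$.

Differentiation gives $\Phi'=q(z_\delta)-d\lambda'$. This equals $q(z_\delta)$ on the window and $q(z_0)$ above it. Thus, with $w_\delta=P\omega$, every distribution $G$ on $[a,1]$ satisfies
$$\mathbb E\,\Phi(Y)=\Phi(a)+\Phi'(a)C_G(a)+\int_a^Bw_\delta C_G . \tag{7}$$
By (4), $P(y)\to(B-z_0)/(y-z_0)$ uniformly on the window. The integral of $w_\delta$ over $[B-\delta^2,B]$ is $O(\delta^2)$. Hence
$$w_\delta/\delta\to w\quad\text{in }L^1[a,B]. \tag{8}$$

Next, put
$$\ell(y,\zeta)=F(y,z_\delta(y))-\lambda(y)[\zeta-z_\delta(y)]-F(y,\zeta).$$
By (5), $\ell(y,\zeta)\ge\frac12[\zeta-z_\delta(y)]^2$ for $0\le\zeta\le y$. The definitions give
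$$F(y,\zeta)=\Phi(y)-\ell(y,\zeta)-\Big[\int_a^y\lambda-\lambda(y)(y-\zeta)\Big].$$
After integration by parts, the bracket equals $\lambda(a)(\zeta-a)+\int_a^y\lambda'(t)(\zeta-t)\,dt$. Taking expectations yields
$$J(G)=\mathbb E\,\Phi(Y)-L(G),\qquad L(G)=\mathbb E\,\ell(Y,Z)+\lambda(a)\sigma(a)+\int_B^1\lambda'(t)\sigma(t)\,dt . \tag{9}$$
All three terms of $L$ are nonnegative.

### C.4 Proof of Proposition 2

**A distribution with zero loss.** Define $G_\delta^*$, with support $S^*\cup[B,1]$, through its demand $D$. Start from $D(a)=1$. On intervals of the support, let $D'/D=-1/d$. For each gap $(y,y')$, let
$$D=D(y)\,\frac{d(y)}{d(y)+y'-y}\qquad\text{on }(y,y'].$$
The remaining mass $D(1)$, which is positive by (3), lies at $1$.

In the revenue curve, replace the piece belonging to each atom $y<1$ by the chord from $(1-D(y),yD(y))$ to $(1-D(y'),y'D(y'))$. The resulting curve is continuous and has slope $-z_\delta(Q(u))$, so it is concave. It lies above the revenue curve and meets it outside the interiors of the chords, so it equals $R$. Thus $Z=z_\delta(Y)$, and the calculation in Lemma 3 gives $\sigma=0$ on the support. Hence $L(G_\delta^*)=0$. Since $d(y)\to y-z_0$ uniformly on the window, $G_\delta^*\to G_{S^*}$ weakly.

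**The priors.** Obtain $H_\delta$ from $G_\delta^*$ by splitting each value between the adjacent points of $\mathcal V\cup\{1\}$, preserving its mean. The interior of every grid interval has positive mass under $G_\delta^*$, so $H_\delta$ has exactly $N$ support points. Also, $G_\delta^*$ is feasible for $H_\delta$, and $C_{H_\delta}=C_{G_\delta^*}$ on $\mathcal V$.

By Fact 3, $H_\delta$ has an open neighborhood $\mathcal N_\delta$, among priors with the same support, on which
$$W_H>W_{H_\delta}-\delta^2\qquad\text{and}\qquad|C_H-C_{H_\delta}|<\delta^2\ \text{ on }\mathcal V .$$
Let $G_\delta$ be optimal for a prior in $\mathcal N_\delta$. Then $J(G_\delta)>J(G_\delta^*)-\delta^2$. Since $0\le\Phi'(a)\le2$, equations (1), (7), and (9) give
$$0\le L(G_\delta)\le\int_a^Bw_\delta\,(C_{G_\delta}-C_{G_\delta^*})+3\delta^2. \tag{10}$$

Suppose the associated pairs $(Y_\delta,Z_\delta)$ converge in law to $(Y,Z)$, and let $G$ be the law of $Y$. Feasibility gives $C_G\le C_{S^*}$ on $\mathcal V$. Dividing (10) by $\delta$ and using (8) gives $\int_a^B wC_G\ge\int_a^B wC_{S^*}$. It remains to show that $(Y,Z)$ has law $\mu_S$ for some rounding set $S$.

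**The limiting slack.** Let $\sigma_\delta$ be the slack of $G_\delta$, and define $\sigma$ from the limit $(Y,Z)$ by (6). The function $\sigma$ is left-continuous. We have $\sigma_\delta(t)\to\sigma(t)$ at $t=a$ and at every $t$ that is not an atom of $G$. Thus $\sigma\ge0$ on $[a,1]$.

By (8) and (10), each term of $L(G_\delta)$ tends to zero. The first gives $Z=z(Y)$ almost surely. The second gives $\sigma(a)=0$, that is, $\mathbb EZ=a$. The third, with Fatou's lemma and left continuity, gives $\sigma=0$ on $(B,1]$.

We also have $\sigma(t)=0$ at every $t$ in the support of $G$. Indeed, $Z>0$ almost surely, so each neighborhood of $t$ contains positive trading mass under $G_\delta$ for small $\delta$. By Lemma 3, there are $t_\delta\to t$ with $\sigma_\delta(t_\delta)=0$. If $s<t$ is not an atom of $G$, then eventually
$$C_{G_\delta}(t_\delta)\le\mathbb E\big[(Y_\delta-Z_\delta)\mathbf 1\{Y_\delta\ge s\}\big].$$
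Letting $\delta\to0$ and then $s\uparrow t$ gives $\sigma(t)\le0$.

**The limiting demand.** By (6), the identity $\sigma=0$ on $(B,1]$ implies $[y-z(y)]\,G(dy)=D_G(y)\,dy$ on $(B,1)$. Hence $D_G$ is proportional to $\bar D$ on $(B,1]$. Moreover,
$$0\le\sigma(B)=\sigma(B+)-(B-z_0)G(\{B\})=-(B-z_0)G(\{B\}).$$
So $G$ has no atom at $B$, and $\sigma(B)=0$.

For $t$ in the window, $Z=z_0$ whenever $Y<t$. Therefore
$$\sigma(t)=\mathbb E[Z-z_0]-(t-z_0)D_G(t)=(a-z_0)-(t-z_0)D_G(t).$$
Let $S$ consist of $B$ and the support points of $G$ in the window. Since $\sigma=0$ on $S$, we have $D_G=\bar D$ on $S$, and hence also on $[B,1]$. On the window, $D_G(t)=D_G(\lceil t\rceil_S)=\bar D(\lceil t\rceil_S)$. Finally, $D_G(a)=1$ forces $a\in S$. Thus $S$ is a rounding set and $G=G_S$. ∎

## D Completing the proofs

### D.1 Proof of Theorem 1(ii)

Fix a metric for weak convergence. For each positive integer $\nu$, choose a neighborhood $U$ of $S^*$ on which $\mu_S$ is within $1/\nu$ of $\mu_{S^*}$. Take $w$ from Proposition 1(b). By Proposition 2 and weak compactness, there is a $\delta$ such that every optimum for $c_\delta$ and any prior in $\mathcal N_\delta$ has its law of $(Y,Z)$ within $2/\nu$ of $\mu_{S^*}$.

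Choose any such optimum $G_\nu$ for each $\nu$. It suffices to show that $G_\nu$ has the stated properties for all large $\nu$. Since the choices are arbitrary, some $\nu$ then works for all its priors and optima.

**Each target atom persists.** Let $y<1$ be an atom of $G_{S^*}$ with mass $p$. Take an open interval $I$ around $y$ with length $|I|<p(y-z_0)$. If $t_1<t_2$ in $I$ both have zero slack under $G_\nu$, then (6) gives
$$\mathbb E\big[(Y_\nu-Z_\nu)\mathbf 1\{t_1\le Y_\nu<t_2\}\big]=C_{G_\nu}(t_1)-C_{G_\nu}(t_2)\le|I| .$$
If $I$ contains no trading atom of $G_\nu$, Lemma 3 shows that an increasing family of these intervals covers almost all trading mass in $I$. In that case,
$$\mathbb E\big[(Y_\nu-Z_\nu)\mathbf 1\{Y_\nu\in I,\ Z_\nu>0\}\big]\le|I| .$$
By weak convergence, the lower limit of the left-hand side is at least $p(y-z_0)$. Thus $I$ contains a lower atom of $G_\nu$ for all large $\nu$.

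**Each target region persists.** Take an open interval $I'$ whose closure lies in the interior of one of the $r$ intervals in the support of $G_{S^*}$. The trading mass of $G_\nu$ in $I'$ has a positive lower limit. Its largest atom in $I'$ tends to zero, and it has at most $2N-3$ lower atoms. Hence a separating region of $G_\nu$ meets $I'$ for large $\nu$.

**Nothing else appears.** Choose all these intervals pairwise disjoint. Choose those around target atoms outside $\mathcal V$ so that they contain no primitive value. For large $\nu$, we have found
$$\sum_{m=1}^r(2k_m-1)=2(N-1)-r$$
lower atoms, and separation in $r$ distinct primitive intervals.

By Lemma 1, the number of lower atoms plus the number of primitive intervals containing separation is at most $2(N-1)$. There are therefore no other lower atoms and no other intervals containing separation. By Fact 1(c), there are at most $r$ separating regions. The $r$ pieces we found belong to different regions, because atoms lie between them. Thus $G_\nu$ has shape $(2k_1-1,\dots,2k_r-1)$, and only the first atom of each block can lie at a primitive value. ∎

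### D.2 Proof of Corollary 1

With $r=1$, there are $2N-3$ lower atoms, and at least $2N-4$ lie strictly between primitive values. They receive distinct qualities. By Lemma 1, the highest one, $y$, lies in $[v_{N-1},1)$, and the separating region starts at some $y^+>y$. By Fact 1(b) and (d), the qualities on this region form an interval ending at $q(1)$. It remains to show that this interval starts strictly above the atom's quality.

Let the atom occupy ranks $[\alpha,u_0)$ with virtual value $\zeta>0$, and let the region occupy $(u_0,u_1)$. Suppose $\varphi(u_0+)=\zeta$. Choose a $C^1$ function $h$ with compact support in $(u_0,u_1)$ such that
$$\int h=1,\qquad\int h(u)\log\frac{1-u_0}{1-u}\,du=0 .$$
For small $s>0$, replace $Q$ on $[u_0,u_1]$ by $Q+sE$, where $E(u)=(1-u)^{-1}\int_u^{u_1}h$. The second condition gives $\int_{u_0}^{u_1}E=0$, so the mean is preserved.

Virtual values on the region become $\varphi+sh$, which is increasing for small $s$. Hence the new quantile is increasing there. Revenue at $u_0$ rises by $s$, so the atom's virtual value becomes $\zeta-s/(u_0-\alpha)$. Any buyers below the atom belong to other lower atoms or are excluded, so their virtual values remain strictly smaller. No further ironing is needed. All altered values stay in $[v_{N-1},1]$, so the change is feasible.

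By Fact 1(d) and $\int_{u_0}^{u_1}E=0$,
$$\int_{u_0}^{u_1}q(\varphi)E=\int_{u_0}^{u_1}[q(\varphi)-\theta]E=\int_{u_0}^{u_1}h\,[A-A(u_0+)] .$$
Since $F_z(Q,\varphi)=-A$, the right derivative of $J$ at $s=0$ is
$$-A(u_0+)-F_z(y,\zeta)=F_z(y^+,\zeta)-F_z(y,\zeta)=(y^+-y)q'(\zeta)>0 .$$
This contradicts optimality. Hence $\varphi(u_0+)>\zeta$, and all $2N-3$ products are isolated. ∎
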